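\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newenvironment{proof}{\noindent{\bf Proof:} }{\hspace*{\fill}$\Box$\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:} }{\hspace*{\fill}$\Box$\medskip}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

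\title{On Learning Almost Every Finite-State Quantum Source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em quantum generator} repeatedly applies a fixed unitary to a
$k$-dimensional system and reports a measurement after each step. Juba showed
that, in the worst case, learning its output distribution is as hard as
learning parities with noise, even if only one qubit is measured. We show that
the hard instances are exceptional. For all but a vanishing fraction of
unitaries, a single run of that qubit, from an unknown initial state, suffices
to reconstruct the entire unitary, up to unavoidable symmetries, in time
polynomial in $k$. The output distributions of these generators are also
efficiently learnable under the KL-divergence.
\end{abstract}

\section{Introduction}
A Quantum Generator, in the sense of Wiesner and Crutchfield~\cite{wc}, is a
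finite quantum system that evolves by a fixed unitary $U$ and is measured after
every step. Juba~\cite{juba} asked how much can be found out about the system by
an observer who sees only the outcomes. For binary outcomes, he proved that
polynomially many samples determine the output distribution, but that finding
it is as hard as learning noisy parities. His learner searches an exponentially
large net, needs independent restarts, and makes no promise about $U$ itself.
His hard instances are carefully engineered automata. This leaves open what can
be learned about a typical system.

We answer this question when $U$ is drawn from the Haar measure and one qubit is
measured: everything that the outcomes could reveal about $U$ can be learned
efficiently. In Section~\ref{observe} we show that windows of $O(\log k)$
outcomes detect every change in the post-measurement state with
inverse-polynomial sensitivity. In Section~\ref{learn} we use this to recover
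$U$ in polynomial time from one run (Theorem~\ref{main}), and to solve Juba's
learning problem for almost every $U$ (Theorem~\ref{kl}). The observer never
prepares, resets or controls the system. We know of no earlier polynomial-time
guarantee for either task.

\section{Preliminaries}
We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the
Hilbert--Schmidt norm, and $\Ad(K)$ for the map $X\mapsto KXK^*$. The letter $C$
denotes a constant that may change from line to line. Throughout, $k=2d$ is
even, and {\em with high probability} means with probability $1-o(1)$ over a
Haar-random $k\times k$ unitary $U$ as $k\to\infty$.

\subsection{Quantum Generators with one measured qubit}
Let $Z=\diag(I_d,-I_d)$ and $M_\pm=(I\pm Z)/2$.

\begin{definition}[Quantum Generator]
For a word $w\in\{+,-\}^t$, let $A_w=\Ad(M_{w_t}U\cdots M_{w_1}U)$. The {\em
Quantum Generator} with unitary $U$ and initial density matrix $\rho_0$ is the
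process whose output begins with $w$ with probability $\tr A_w\rho_0$.
\end{definition}

The hard instances of~\cite{juba} have this form, since their measurement
divides the basis evenly. Let $\calV_x$ be the real space of Hermitian matrices
$X$ with $X=M_xXM_x$. It has dimension $d^2$, and contains the state after an
outcome $x$. The state $I/k$ gives a stationary process, whose probabilities we
denote by $\mu(w)=\tr A_w(I/k)$.

\begin{definition}[Equivalence]
Two unitaries are {\em equivalent} if they are related by a sequence of the
following operations: conjugation by a unitary commuting with $Z$,
multiplication by $e^{i\alpha}M_++e^{i\beta}M_-$, and entrywise complex
conjugation.
\end{definition}

Equivalent unitaries produce the same process from corresponding initial states,
so no observer can separate them. By the cosine--sine decomposition, every $U$
is equivalent to one of the form
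\begin{equation}\label{cs}
\begin{pmatrix}U_{++}&U_{+-}\\U_{-+}&U_{--}\end{pmatrix}=
\begin{pmatrix}V_+\cos\Theta&V_+\sin\Theta\\-V_-\sin\Theta&V_-\cos\Theta\end{pmatrix},
\end{equation}
where $V_\pm$ are unitary and $\Theta$ is diagonal with entries
$0\le\theta_1\le\dots\le\theta_d\le\pi/2$. Put $r_i=\cot^2\theta_i$, and let
$a,b$ be the first two columns of $V_+$. We check the following in
Appendix~\ref{learn-proof}.

\begin{claim}\label{generic}
With high probability, $k^{-C}\le r_i\le k^C$ for all $i$, the products $r_ir_j$
with $i\le j$ are at mutual distance at least $k^{-C}$, and
$|\im(\bar a_ib_i\bar b_ja_j)|\ge k^{-C}$ for all $i\ne j$.
\end{claim}

\subsection{Models of learning}
Our main goal is to identify the dynamics.

\begin{definition}[Reconstruction from one run]
Sets $\calG_k$ of $k\times k$ unitaries are {\em efficiently reconstructible
from one run} if some algorithm does the following for every $U\in\calG_k$ and
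every $\rho_0$. Given $k,\eps,\delta$ and one output sequence, it runs for
$\poly(k,\frac1\eps,\log\frac1\delta)$ steps, including those spent reading
symbols. With probability $1-\delta$, it returns a unitary $\hat U$ such that
$\|\hat U-U'\|\le\eps$ for some $U'$ equivalent to $U$.
\end{definition}

We also consider the model of Kearns et al.~\cite{kmrrss}, in which both of
Juba's theorems are stated.

\begin{definition}[Learning under the KL-divergence]
A class of generators is {\em efficiently learnable under the KL-divergence} if
some algorithm, given $n,k,\eps,\delta$ and independent samples from the
$n$-symbol output distribution $D_n$ of a member of the class, runs for
$\poly(n,k,\frac1\eps,\log\frac1\delta)$ steps and, with probability $1-\delta$,
returns a circuit evaluating a distribution $E$ with $KL(D_n\|E)<\eps$.
\end{definition}

\section{Observability from short windows}\label{observe}
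The usual efficient approach to a hidden process is the spectral method of Hsu,
Kakade and Zhang~\cite{hkz}, which Fanizza et al.~\cite{fglrw} extended to
quantum memories. It factors a matrix of probabilities of output windows. Its
cost is exponential in the window length and polynomial in the inverse of the
least nonzero singular value, and bounds on these two quantities have to be
assumed. In related settings, words of logarithmic length generically give full
rank~\cite{hgkd,ks}, but those results give no bound on singular values. For
hidden Markov models with more states than symbols, bounds have been proved
under restrictions such as sparse transitions~\cite{sklv} or observations of
polynomial dimension~\cite{bcpv}. Classically, some restriction is needed:
Sharan et al.~\cite{sklv} showed that the parameters of a walk on a regular
graph of polynomial degree, with random outputs from a small alphabet, cannot be
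learned from polynomially many samples. A random unitary is completely dense,
and we will see that it behaves differently.

Think of $X$ as the difference of two states, and set
\[
a_t(X)=2^t\sum_{|w|=t}(\tr A_wX)^2,\qquad
f_t(X)=2^t\sum_{|w|=t}\|A_wX\|_2^2 .
\]
Then $a_t$ measures how much of the difference has appeared in the output, and
$f_t$ measures how much remains in the system. Our first lemma says that a
difference can stay out of the output only by being erased quickly.

\begin{lemma}\label{leak}
With high probability, for all Hermitian $X$ with $\|X\|_2=1$ and all
$1\le t\le\log^2k$,
\[
f_{t-1}(X)\le 4k\,a_t(X)+2k^5(3/4)^t .
\]
\end{lemma}

A link between purity and the information in a measurement record appears in the
work of Ippoliti and Khemani~\cite{ik}, where the dynamics is known. If a fresh
unitary were drawn at each step, as in~\cite{bsc}, a second-moment calculation
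would show that each step moves about $f_t/k$ into $a_t$ on average. We need
this for one fixed $U$ and all $X$ at once. We obtain it in
Appendix~\ref{leak-proof} from a centered Weingarten expansion, an idea due to
Bordenave and Collins~\cite{bc}. The second lemma says that nothing is erased
that quickly.

\begin{lemma}\label{persist}
With high probability, $f_t(X)\ge k^{-C}(9/10)^t\|X\|_2^2$ for all
$X\in\calV_+\cup\calV_-$ and all $t\ge1$.
\end{lemma}

The difficulty is that one step can shrink $f_t$ by a power of $k$, so we must
show that such losses cannot accumulate. In Appendices~\ref{limit-proof}
and~\ref{persist-proof} we pass from a sequence of counterexamples to a vector
in a representation of an infinite group, and show that no such vector exists.

For $L=\lceil C\log k\rceil$ with $C$ large enough, the lower bound of
Lemma~\ref{persist} on $f_{L-1}$ is at least twice the error term
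$2k^5(3/4)^L$. Since $2^L$ is polynomial in $k$, the two lemmas give:

\begin{theorem}\label{obs}
There is an $L=O(\log k)$ such that, with high probability, for $x=\pm$ the map
$O_x:X\mapsto(\tr A_wX)_{|w|=L}$ satisfies $\|O_xX\|\ge k^{-C}\|X\|_2$ on
$\calV_x$.
\end{theorem}

\section{Efficient reconstruction and learning}\label{learn}
Recent algorithms that learn dynamics through a small probe~\cite{cch,lxgwww}
assume a local Hamiltonian and some control over the system. Our unitary has no
structure and about $k^2/2$ parameters up to equivalence, so a polynomial
dependence on $k$ is necessary.

Given Theorem~\ref{obs}, the spectral method recovers the four maps
$\Ad(U_{yx})$, but in unknown linear coordinates that conceal their tensor
structure. Unitarity lets us find that structure. By~(\ref{cs}),
\[
U_{-+}^{-1}U_{--}U_{+-}^{-1}U_{++}=-\cot^2\Theta ,
\]
so the same combination of the four maps has eigenvalues $r_ir_j$, and its
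eigenspaces single out the matrix entries. Two columns of $V_+$ then supply the
phases. The result is:

\begin{theorem}\label{main}
There are sets $\calG_k$ of $k\times k$ unitaries, of Haar measure $1-o(1)$,
that are efficiently reconstructible from one run.
\end{theorem}

When restarts are available, we can also recover the part of the initial state
that affects the output.

\begin{theorem}\label{kl}
The Quantum Generators with unitary in $\calG_k$ and arbitrary initial state are
efficiently learnable under the KL-divergence.
\end{theorem}

Both theorems are proved in Appendix~\ref{learn-proof}. We have not tried to
optimize the exponents, and our compactness argument gives no rate for the
$o(1)$.

\begin{thebibliography}{99}\small
\bibitem{bcpv} A.~Bhaskara, A.~Chen, A.~Perreault, and A.~Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. arXiv:1811.12361.
\bibitem{bc} C.~Bordenave and B.~Collins. Strong asymptotic freeness for independent uniform variables on compact groups associated to non-trivial representations. arXiv:2012.08759.
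\bibitem{bsc} V.~Bulchandani, S.~Sondhi, and J.~Chalker. Random-matrix models of monitored quantum circuits. arXiv:2312.09216.
\bibitem{cw} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb{R}^n$. {\em Math. Res. Lett.} 8, 2001.
\bibitem{cgtv} C.-F.~Chen, J.~Garza-Vargas, J.~Tropp, and R.~van Handel. A new approach to strong convergence. arXiv:2405.16026.
\bibitem{cch} S.~Chen, J.~Cotler, and H.-Y.~Huang. Quantum probe tomography. arXiv:2510.08499.
\bibitem{collins} B.~Collins. Product of random projections, Jacobi ensembles and universality problems arising from free probability. {\em Probab. Theory Related Fields} 133, 2005.
\bibitem{cm} B.~Collins and C.~Male. The strong asymptotic freeness of Haar and deterministic matrices. arXiv:1105.4345.
\bibitem{cs} B.~Collins and P.~\'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. {\em Comm. Math. Phys.} 264, 2006.
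\bibitem{fglrw} M.~Fanizza, N.~Galke, J.~Lumbreras, C.~Rouz\'e, and A.~Winter. Learning finitely correlated states: stability of the spectral reconstruction. arXiv:2312.07516.
\bibitem{hastings} M.~Hastings. Random unitaries give quantum expanders. {\em Phys. Rev. A} 76, 2007.
\bibitem{hjk} B.~Hayes, D.~Jekel, and S.~Kunnawalkam Elayavalli. Questions on the structure of random embeddings of $L(\mathbb{F}_2)$. arXiv:2606.02985.
\bibitem{hkz} D.~Hsu, S.~Kakade, and T.~Zhang. A spectral algorithm for learning hidden Markov models. arXiv:0811.4413.
\bibitem{hgkd} Q.~Huang, R.~Ge, S.~Kakade, and M.~Dahleh. Minimal realization problems for hidden Markov models. arXiv:1411.3698.
\bibitem{ik} M.~Ippoliti and V.~Khemani. Learnability transitions in monitored quantum dynamics via eavesdropper's classical shadows. arXiv:2307.15011.
\bibitem{juba} B.~Juba. On learning finite-state quantum sources. arXiv:0910.3713.
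\bibitem{kmrrss} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire, and L.~Sellie. On the learnability of discrete distributions. {\em STOC}, 1994.
\bibitem{ks} I.~Klep and \v{S}.~\v{S}penko. Sweeping words and the length of a generic vector subspace of $M_n(F)$. {\em J. Combin. Theory Ser. A} 143, 2016.
\bibitem{lxgwww} S.~Liu, Z.~Xu, A.~Gorshkov, X.~Wu, Y.-X.~Wang, and Z.-Y.~Wei. Learning many-body Hamiltonians using a local probe. arXiv:2610.02157.
\bibitem{mds} M.~Magee and M.~de la Salle. Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations. arXiv:2409.03626.
\bibitem{mn} S.~Matsumoto and J.~Novak. Jucys--Murphy elements and unitary matrix integrals. arXiv:0905.1992.
\bibitem{mss} J.~Mingo, P.~\'Sniady, and R.~Speicher. Second order freeness and fluctuations of random matrices II. {\em Adv. Math.} 209, 2007.
\bibitem{popa} S.~Popa. Maximal injective subalgebras in factors associated with free groups. {\em Adv. Math.} 50, 1983.
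\bibitem{sklv} V.~Sharan, S.~Kakade, P.~Liang, and G.~Valiant. Learning overcomplete HMMs. arXiv:1711.02309.
\bibitem{wc} K.~Wiesner and J.~Crutchfield. Computation in finitary stochastic and quantum processes. {\em Physica D} 237, 2008.
\end{thebibliography}

\appendix

\section{Proof that unseen differences are erased}\label{leak-proof}

\paragraph{Two copies:}
Let $S$ be the swap on $\bbC^k\otimes\bbC^k$. For an operator $Y$ on this space,
define
\[
\calU Y=\Ad(U\otimes U)Y,\qquad \Pi Y=\sum_x\Ad(M_x\otimes M_x)Y,\qquad T=2\Pi\calU .
\]
Then $a_t(X)=\tr T^t(X\otimes X)$ and $f_t(X)=\tr(S\,T^t(X\otimes X))$. The mean
$\Omega=\bE\,\calU$ is the orthogonal projection onto the span of $I$ and $S$:
\begin{equation}\label{twirl}
\Omega Y=\frac{(k\tr Y-\tr SY)I+(k\tr SY-\tr Y)S}{k^3-k}.
\end{equation}
All of these maps commute with multiplication by $S$. Put
\[
B=2\Pi(\calU-\Omega),\qquad R_t=2B^t\Pi,\qquad
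\alpha_{t+1}=\tr R_t(I),\qquad\beta_{t+1}=\tr(S\,R_t(I)).
\]
In particular, $\alpha_1=k^2$ and $\beta_1=2k$.

\begin{claim}\label{moments}
Uniformly for $1\le t\le\log^2k$,
\[
\bE\|R_t\|_2^2=O(2^{-t}k^4),\qquad
\bE\alpha_{t+1}^2=O(t^22^{-t}k^3),\qquad
\bE\beta_{t+1}^2=O(t^62^{-t}k).
\]
\end{claim}

\begin{proof}
Ignore the subtraction of $\Omega$ for a moment. Each of the three quantities is
then $4^{t+1}$ times a sum, over words $w,w'$ indexed by $0,\dots,t$, of a
contraction of four {\em strands} $M_{w_t}UM_{w_{t-1}}\cdots UM_{w_0}$ with
their four complex conjugates. Strands $1,2$ carry $w$, and strands $3,4$ carry
$w'$. Strand $i$ shares its input index with conjugate strand $p(i)$, and its
output index with conjugate strand $q(i)$. In the three cases, respectively,
\[
p=q=(13)(24);\qquad p=q=\mathrm{id};\qquad p=\mathrm{id},\ q=(12)(34).
\]
Label the matrix indices along the strands by
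$J=\{1,\dots,4\}\times\{0,\dots,t\}$, and call the second coordinate the {\em
level}. Label each factor $U$ by the position of its row index, which has level
at least $1$. Label the conjugate strands in the same way. The $2t$ pairs
$\{(1,s),(2,s)\}$ and $\{(3,s),(4,s)\}$ with $s\ge1$ are called {\em slots}.
Each slot corresponds to one occurrence of $\calU$.

{\em The expansion.} We use the Weingarten formula in the form
of~\cite[(1.1), (1.7)]{mn}. For $n\le k$,
\[
\bE\prod_{j=1}^nU_{a_jb_j}\bar U_{a'_jb'_j}
=\sum_{(\sigma;\pi_1,\dots,\pi_r)}(-1)^rk^{-n-r}
\prod_j[a_j=a'_{\sigma(j)}]\,[b_j=b'_{\sigma\pi(j)}],\qquad\pi=\pi_1\cdots\pi_r .
\]
The sum converges absolutely. It runs over all {\em diagrams}, each consisting
of a permutation $\sigma$ and a sequence of $r\ge0$ transpositions whose larger
elements are nondecreasing.

Call a slot {\em isolated} if $\sigma$ and every $\pi_i$ map it to itself.
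Sequences of transpositions of this kind on disjoint sets can be merged into one
such sequence in exactly one way. Hence replacing $\calU$ by $\Omega$ in a given
set of slots restricts the sum to the diagrams in which those slots are
isolated. By inclusion--exclusion, the expectation we want is the sum over
diagrams {\em with no isolated slot}.

{\em The weight of a diagram.} Extend $\sigma$ to $J$ by $\sigma(i,0)=(p(i),0)$,
and let $\pi$ fix level $0$. Let $c$ and $c'$ be the permutations of $J$ that
send $(i,s)$ to $(i,s+1)$ for $s<t$, with $c(i,t)=(i,0)$ and
$c'(q(i),t)=(p(i),0)$. The diagram identifies the index at $j\in J$ with the
conjugate indices at $\sigma(j)$ and at $c'^{-1}\sigma\pi c(j)$. The free
indices therefore correspond to the cycles of
$\eta=\sigma^{-1}c'^{-1}\sigma\pi c$. Write their number as $4t+4-h$, so that
$\eta$ is a product of $h$ transpositions, and put $g=r+h$. Given $w$ and $w'$,
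each free index has at most $k/2$ values.

A pair $w,w'$ contributes only if the slots of $j$ and $\sigma(j)$ carry the
same symbol for every $j$ of positive level. Consider the graph on slots formed
by these constraints. A slot that $\sigma$ maps to itself must meet one of the
$\pi_i$, so at most $2r$ components are singletons. There are thus at most $t+r$
components. Including level $0$, at most $2^{t+r+2}$ pairs contribute. The
diagram's total contribution has absolute value at most
\[
4^{t+1}\,k^{-4t-r}\,(k/2)^{4t+4-h}\,2^{t+r+2}=2^{-t}k^4(2/k)^g .
\]

{\em The number of diagrams.} Let $c''=\pi c\eta^{-1}=\sigma^{-1}c'\sigma$. Then
\begin{equation}\label{sigma}
\sigma^{-1}(p(i),s)=(c'')^s(i,0),
\end{equation}
so $\pi$ and $\eta$ determine $\sigma$. Hence at most $(g+1)(4t+4)^{2g}$
diagrams have a given value of $g$. For fixed $g_0$, those with $g\ge g_0$
contribute $O(2^{-t}k^4(t^2/k)^{g_0})$ in total. This proves the first bound.
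For the others, we show that $g\ge1$ and $g\ge3$, respectively.

For $\alpha$, if $g=0$ then $c''=c$, so~(\ref{sigma}) gives $\sigma=\mathrm{id}$
and every slot is isolated.

For $\beta$, the permutation $c$ has four cycles and $c''$ has two, so $g\ge2$.
Suppose that $g=2$, so that each of the two transpositions merges two cycles.
Since $\sigma$ fixes level $0$, the power $(c'')^{t+1}$ sends $(1,0)$ to $(2,0)$
and $(3,0)$ to $(4,0)$. So one transposition joins strands $1,2$ and the other
joins strands $3,4$. If the first exchanges $(1,s)$ and $(2,s')$, then $c''$
first reaches $(2,0)$ from $(1,0)$ after $t+1+s-s'$ steps, which forces $s=s'$.
The same holds for the second. Thus each $\pi_i$ lies within a slot, and
by~(\ref{sigma}), $\sigma$ preserves every slot. Again every slot is isolated.
\end{proof}

\begin{proofof}{Lemma~\ref{leak}}
Let $\gamma_j=|\alpha_j|/k^2+|\beta_j|/k$. Claim~\ref{moments} gives
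$\bE\gamma_j=O(j^32^{-j/2}k^{-1/2})$ for $j\ge2$, and
$\bE\|B^t\|\le\bE\|R_{t-1}\|=O(2^{-t/2}k^2)$. Since $4/3<\sqrt2$, Markov's
inequality shows that with high probability
\[
\sum_{2\le j\le\log^2k}(4/3)^j\gamma_j\le\frac12
\qquad\text{and}\qquad
\sum_{1\le t\le\log^2k}(4/3)^t\|B^t\|\le k^3 .
\]
Apply the identity $T^t=B^t+\sum_{j=1}^tR_{j-1}\Omega T^{t-j}$ to $X\otimes X$
and take traces. By~(\ref{twirl}),
\[
a_t=\tr B^t(X\otimes X)+\sum_{j=1}^t
\frac{(k\alpha_j-\beta_j)a_{t-j}+(k\beta_j-\alpha_j)f_{t-j}}{k^3-k}.
\]
The first term has absolute value at most $k\|B^t\|\le k^4(3/4)^t$. For $j=1$,
the numerator is at least $k^2f_{t-1}$. Also, $a_t$ is nondecreasing in $t$, by
Cauchy--Schwarz and the identity $\tr A_wX=\tr A_{w+}X+\tr A_{w-}X$. Therefore
\[
f_{t-1}\le2k\,a_t+k^5(3/4)^t+\sum_{j=2}^t\gamma_jf_{t-j}.
\]
By induction on $t$, we have $f_{t-j}\le(4/3)^j\bigl(4ka_t+2k^5(3/4)^t\bigr)$
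for $2\le j\le t$. Substituting this gives the lemma.
\end{proofof}

\section{Proof of a limit for left and right multiplication}\label{limit-proof}
Let $G=\langle z,u\mid z^2=1\rangle$. For $g\in G$, let $g(U)$ be the matrix
obtained by substituting $Z$ and $U$. Put $z_s=u^{-s}zu^s$ and $Z_s=z_s(U)$. The
$z_s$, for $s\in\mathbb{Z}$, generate a free product $\Gamma$ of groups of order
two. Let $\Gamma_i$ be the free factor generated by the $z_s$ with $s\ge i$. We
write $\tau$ for the canonical trace on a group von Neumann algebra $L(\cdot)$.

The group $\Gamma\times\Gamma$ acts on matrices by $X\mapsto g(U)Xh(U)^{-1}$,
and on $\ell^2(G)$ by left and right translation. For
$\xi\in\bbC[\Gamma\times\Gamma]$, let $\xi_U$ be the resulting operator on
matrices, and let $\|\xi\|$ be the norm of $\xi$ on
$\ell^2(\Gamma\times\Gamma)$. A representation is {\em tempered} if every $\xi$
acts with norm at most $\|\xi\|$. The next lemma is a variant for $G$ of the
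random Akemann--Ostrand property proposed by Hayes, Jekel and Kunnawalkam
Elayavalli~\cite{hjk}. We prove the form that we need.

\begin{lemma}\label{limit}
Let $\delta>0$. For each $m$, let $\calE_m$ be an event that has probability at
least $\delta$ for infinitely many $k$. Then there are $U_m\in\calE_m$, of
dimensions $k_m\to\infty$, with the following property. The ultraproduct $\calH$
of the matrix spaces, with inner products $\tr(X^*Y)/k_m$, splits under
$\Gamma\times\Gamma$ as $\ell^2(G)\oplus\calK$, where the basis vector of $g$ is
$(g(U_m))_m$ and $\calK$ is tempered.
\end{lemma}

We use two standard consequences of the Weingarten formula~\cite{cs,mss}. First,
for fixed $g,h\in G$,
\begin{equation}\label{traces}
k^{-2}\,\bE\bigl[\tr g(U)\,\overline{\tr h(U)}\bigr]=[g=h=1]+O(k^{-2}).
\end{equation}
Second, if $g$ and $h$ have total length at most $\ell$, then for even
$k\ge\ell$ the left side is a rational function of $y=1/k$, with denominator
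$\prod_{j\le\ell}(1-j^2y^2)^\ell$ and numerator of degree $O(\ell^2)$.

Fix a self-adjoint $\xi$ and $\eps>0$. Constants in the next two claims may
depend on both. Let $\Lambda$ be the sum of the absolute values of the
coefficients of $\xi$.

\begin{claim}\label{few}
The number $N_U$ of eigenvalues of $\xi_U$ that are at least $\|\xi\|+\eps$
satisfies $\bE N_U=O(1)$.
\end{claim}

\begin{proof}
We use the polynomial method of Chen, Garza-Vargas, Tropp and van
Handel~\cite{cgtv}; see also~\cite{mds}. Let $P$ be a polynomial of degree
$n\ge1$ with $|P|\le1$ on $[-\Lambda,\Lambda]$. For even $k\ge Cn$ we have
$k^{-2}\bE\tr P(\xi_U)=\Psi(1/k)$, where $\Psi$ is a rational function as above
with $\ell=O(n)$. These values have modulus at most $1$. By~(\ref{traces}),
$\Psi(0)=\tau(P(\xi))$ and $\Psi'(0)=0$.

Let $y_0=1/(Cn^4)$ with $C$ large. On $[0,y_0]$ the denominator lies in
$[\frac12,1]$, and the points $1/k$ leave gaps of length $O(y_0^2)$. The Markov
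brothers' inequality bounds the derivative of a polynomial of degree $D$ on this
interval by $2D^2/y_0$ times its maximum. It follows that the numerator is
bounded by $2$ on $[0,y_0]$, and then that $|\Psi''|\le Cn^C$ there. Hence
\[
\bigl|\bE\tr P(\xi_U)-k^2\tau(P(\xi))\bigr|\le Cn^C
\]
when $k\ge1/y_0$. For smaller $k$ this bound is trivial. Now sum it over the
Chebyshev expansion of a smooth nonnegative function that vanishes up to
$\|\xi\|$ and equals $1$ from $\|\xi\|+\eps$ on.
\end{proof}

\begin{claim}\label{lowdegree}
There is a finite set $D\subset G$ such that, for all large $k$, the following
holds with probability at least $1-\eps$. Every unit vector $X$ orthogonal to
$\{g(U):g\in D\}$ satisfies $\ip{X}{\xi_UX}\le\|\xi\|+3\eps$.
\end{claim}

\begin{proof}
Let $Q_U=\varphi(\xi_U)$, where $\varphi$ is smooth with values in $[0,1]$,
vanishes up to $\|\xi\|+\eps$, and equals $1$ from $\|\xi\|+2\eps$ on. Then
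$\xi_U\le\|\xi\|+2\eps+\Lambda Q_U$. It suffices to show that
$\|Q_UP_D\|\le\eps/\Lambda$ with the stated probability, where $P_D$ projects
onto the orthogonal complement of $\{g(U):g\in D\}$.

{\em $Q_U$ is nearly a polynomial of bounded degree.} Along $e^{isH}U$, the
derivative of $\xi_U$ has norm $O(\|H\|)$. In an eigenbasis of $\xi_U$, the
derivative of $Q_U$ is its entrywise product with the divided differences of
$\varphi$. These are bounded, and vanish outside $N_U$ rows and $N_U$ columns.
So $\|\partial_HQ_U\|_2^2\le CN_U\|H\|^2$. Average over a Gaussian Hermitian $H$
with entries of variance $1$, for which $\bE\|H\|^2=O(k)$. For an orthonormal
basis $(H_i)$ of the Hermitian matrices, we get
\[
\bE\sum_i\|\partial_{H_i}Q_U\|_2^2=O(k).
\]
Expand $Q_U$ by the Peter--Weyl theorem. As $Q_{e^{i\alpha}U}=Q_U$, only highest
weights $\lambda$ with $\sum_i\lambda_i=0$ occur. On such a component,
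$-\sum_i\partial_{H_i}^2$ has eigenvalue
\[
\sum_i\lambda_i^2+\frac12\sum_{i,j}|\lambda_i-\lambda_j|\ \ge\ \frac k2\sum_i|\lambda_i| .
\]
Let $Q'_U$ be the sum of the components with $\sum_i|\lambda_i|\le n$. Its
entries are polynomials of degree at most $n$ in the entries of $U$ and $U^*$.
We have $\bE\|Q_U-Q'_U\|_2^2=O(1/n)$ and $\bE\|Q'_U\|_2^2\le\bE N_U=O(1)$.

{\em The form of $Q'_U$.} The function $\tr(Y\,Q'_U(X))$ is unchanged when
$U,X,Y$ are all conjugated by a unitary commuting with $Z$. By the first
fundamental theorem of invariant theory for $\mathrm{U}(d)\times\mathrm{U}(d)$,
it is a polynomial in traces of words in $Z,U,U^*,X,Y$, of the same degrees. Let
$D$ be the finite set of words of $G$ with at most $n$ letters $u^{\pm1}$. For
each $U$, then, $Q'_U$ is a linear combination of maps $X\mapsto g(U)Xh(U)$ and
$X\mapsto\tr(g(U)^*X)\,h(U)$ with $g,h\in D$.

Maps of the second kind vanish on the range of $P_D$. So $Q'_UP_D=WP_D$, where
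$W$ is a combination of maps of the first kind, with some coefficient vector
$v$. Clearly $\|W\|\le|D|\,\|v\|$. By~(\ref{traces}), these maps divided by $k$
are asymptotically orthonormal, so with high probability
$\|W\|_2\ge\frac k2\|v\|$. As $1-P_D$ has rank at most $|D|$,
\[
\|Q'_U\|_2\ge\|WP_D\|_2\ge(k/2-|D|^{3/2})\|v\| .
\]
Hence $\|Q'_UP_D\|\le|D|\,\|v\|\to0$ in probability. Taking $n$ to be a large
constant proves the claim.
\end{proof}

\begin{proofof}{Lemma~\ref{limit}}
List pairs $(\xi_i,\eps_i)$ with $\sum_i\eps_i<\delta/2$, so that every
self-adjoint $\xi$ with Gaussian rational coefficients occurs infinitely often.
Choose $k_m\ge m$ and $U_m\in\calE_m$ so that the conclusion of
Claim~\ref{lowdegree} holds for the first $m$ pairs, and so that
$|\tr g(U_m)|\le k_m/m$ for the first $m$ elements $g\ne1$. The vectors
$(g(U_m))_m$ are then orthonormal in $\calH$, and span an invariant copy of
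$\ell^2(G)$. Any unit vector $X$ orthogonal to this copy has
$\ip{X}{\xi_iX}\le\|\xi_i\|+3\eps_i$ for all $i$. Applying this to elements
$\xi^*\xi$ shows that the complement is tempered.
\end{proofof}

\section{Proof that differences are not erased}\label{persist-proof}
In the group algebras, let $P_s^x=(1+xz_s)/2$ and $p_s^x=P_s^x\otimes P_s^x$.
For $|w|=t$ let $\kappa_w=P_t^{w_t}\cdots P_1^{w_1}$, and define
\[
F_t=2^t\sum_{|w|=t}\kappa_w^*\kappa_w\otimes\kappa_w^*\kappa_w\ \in\ \bbC[\Gamma_1\times\Gamma_1].
\]
Since $M_{w_t}U\cdots M_{w_1}U=U^t\kappa_w(U)$, we have
$f_t(X)=\tr(X\,(F_t)_UX)$. For $t\ge1$, the element $F_t$ is positive, commutes
with $p_1^\pm$, and is supported on $p=p_1^++p_1^-$. Also $F_1=2p$.

We will use two elementary facts. First, $z_0z_1$ has uniform spectral measure
on the circle. Consequently $P_1^yP_0^xP_1^y$ has the arcsine law
$ds/(\pi\sqrt{s(1-s)})$ on the range of $P_1^y$, and likewise with $0$ and $1$
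exchanged. Second, let $e_0$ project $\ell^2(\Gamma_0)$ onto the reduced words
that are empty or begin with $z_0$. These words represent the cosets
$\Gamma_1g$, so
\begin{equation}\label{coset}
\|\phi e_0\|^2=\tau(\phi^*\phi),\qquad\|Q(e_0\otimes e_0)\|^2=\tau(Q^*Q)
\end{equation}
for $\phi\in L(\Gamma_1)$ and $Q\in L(\Gamma_1\times\Gamma_1)$.

\paragraph{The second step:} We first show that only the first step can lose
more than a constant factor.

\begin{claim}\label{second}
There is a constant $c_0>0$ such that, with high probability,
$f_2(X)\ge c_0f_1(X)$ for all $X\in\calV_+\cup\calV_-$.
\end{claim}

\begin{proof}
Let $X\in\calV_x$, $W=(Z_1X+XZ_1)/2$ and $h=(Z_1Z_2+Z_2Z_1)/2$. The matrix $W$
is the difference of the compressions of $X$ to the two eigenspaces of $Z_1$,
and $h$ is the corresponding difference for $Z_2$. Hence
\begin{equation}\label{f12}
f_1(X)=2\|W\|_2^2,\qquad f_2(X)=2\bigl(\|W\|_2^2+\tr WhWh\bigr).
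\end{equation}
Let $r$ be the spectral projection for $|h|>1-\eps$. Working in an eigenbasis of
$h$, we see that $f_2(X)\ge2\eps\|W-rWr\|_2^2$.

We claim that $\|rZr\|\le1/2$ with high probability, if $\eps$ is a small
constant. Let $\varphi:[-1,1]\to[0,1]$ be continuous, equal to $1$ for
$|s|\ge1-\eps$ and to $0$ for $|s|\le1-2\eps$. The theorem of Collins and
Male~\cite{cm} says that norms of polynomials in $Z,U,U^*$ converge to the
corresponding norms on $\ell^2(G)$. Thus
$\|rZr\|\le\|\varphi(h)Z\varphi(h)\|\to\|\phi z_0\phi\|$, where
$\phi=\varphi((z_1z_2+z_2z_1)/2)$. Since $(1-e_0)z_0(1-e_0)=0$,
equation~(\ref{coset}) gives $\|\phi z_0\phi\|\le2\tau(\phi^2)^{1/2}$, which
tends to $0$ with $\eps$.

It follows that $rM_{-x}r\ge r/4$, and so
$\|M_{-x}rWrM_{-x}\|_2\ge\|rWr\|_2/4$. But $M_{-x}WM_{-x}=0$, because
$M_{-x}X=XM_{-x}=0$. Hence $\|rWr\|_2\le4\|W-rWr\|_2$, and
$\|W\|_2\le5\|W-rWr\|_2$. We may take $c_0=\eps/25$.
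\end{proof}

\paragraph{The limit:} Let $Q_{t,\eps}\le p$ be the spectral projection of $F_t$
for $[0,\eps]$ in the algebra $pL(\Gamma_1\times\Gamma_1)p$.

\begin{claim}\label{nokernel}
$\lim_{\eps\to0}\limsup_{t\to\infty}\tau(Q_{t,\eps})=0$.
\end{claim}

\begin{proof}
Expanding the products gives $\tau(\kappa_w\kappa_{w'}^*)=2^{-t}[w=w']$. We have
\[
F_{t+1}-F_t=2^t\sum_{|w|=t}\Delta_w\otimes\Delta_w,\qquad
\Delta_w=\kappa_w^*z_{t+1}\kappa_w ,
\]
and freeness gives $\tau(\Delta_w\Delta_{w'})=|\tau(\kappa_w\kappa_{w'}^*)|^2$.
So $\tau((F_{t+1}-F_t)^2)=2^{-t}$, and $F_t$ converges in $L^2(\tau)$ to some
$F\ge0$ with $\tau(F)=1$. The spectral distributions then converge weakly. It
suffices to show that the kernel projections $q_\pm\le p_1^\pm$ of $F$ are zero.
They have the same trace, by the symmetry $z_1\mapsto-z_1$.

Let $F^0$ and $q_0\le p_0^+$ be the images of $F$ and $q_+$ under the shift
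$z_s\mapsto z_{s-1}$. From the definition of $F_t$, we get
$p_0^+F^0=2p_0^+Fp_0^+$. Hence $\tau(q_0F)=0$, and so the range of $p_1^yq_0$
lies in that of $q_y$ for $y=\pm$. The arcsine law has no atom at $0$, so
$p_1^y$ is injective on the range of $p_0^+$. Since $q_0,q_+,q_-$ have equal
traces, we conclude two things:
\begin{enumerate}
\item $q_0$ is the largest projection $q\le p_0^+$ with $(1-q_-)p_1^-q=0$;
\item $q_+$ is the projection onto the closed range of $p_1^+q_0$.
\end{enumerate}
Thus any automorphism of $L(\Gamma_0\times\Gamma_0)$ that fixes $p_0^+$,
$p_1^\pm$ and $q_-$ also fixes $q_+$.

Take a unitary $v$ of $P_1^+L(\Gamma_1)P_1^+$. The free product
$L(\Gamma_0)=L(\langle z_0\rangle)*L(\Gamma_1)$ has an automorphism that fixes
$z_0$ and acts on $L(\Gamma_1)$ as $\Ad(v+P_1^-)$. Applied to either tensor
factor, it fixes $p_0^+$, $p_1^\pm$ and $q_-$. Therefore $q_+$ commutes with
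every $v\otimes P_1^+$ and $P_1^+\otimes v$. These generate
$p_1^+L(\Gamma_1\times\Gamma_1)p_1^+$, which is a factor because the nontrivial
conjugacy classes of $\Gamma_1$ are infinite. So $q_+$ is $0$ or $p_1^+$. In the
second case $q_-=p_1^-$ as well and $F=0$, contradicting $\tau(F)=1$.
\end{proof}

The next claim uses a support argument in the spirit of Popa's asymptotic
orthogonality~\cite{popa}.

\begin{claim}\label{novector}
Let $\calH=\ell^2(G)\oplus\calK$ with $\calK$ tempered. If $X\in\calH$ satisfies
$p_0^xX=X$ and $\ip{X}{F_tX}\to0$, then $pX=0$.
\end{claim}

\begin{proof}
We start with an observation about any unitary representation of
$\langle z_0,z_1\rangle$:
\begin{quote}
($*$) If $\eta=P_1^yP_0^x\zeta$, and $\ip{\eta}{g\eta}=0$ for all
$g\in\langle z_0,z_1\rangle\setminus\{1,z_1\}$, then $\eta=0$.
\end{quote}
Indeed, put $N=P_1^yP_0^x$. The hypotheses give
$\ip{\eta}{g\eta}=2\tau(P_1^yg)\|\eta\|^2$ for every $g$. So the spectral
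measure of $NN^*$ at $\eta$ is $\|\eta\|^2$ times the arcsine law, and
\[
\frac{\|\eta\|^2}{\sqrt{\delta(1+\delta)}}
=\ip{N\zeta}{(NN^*+\delta)^{-1}N\zeta}\le\|\zeta\|^2 .
\]
Letting $\delta\to0$ proves ($*$).

The hypotheses of the claim pass to the components of $X$ in $\calK$ and in each
$\ell^2(\Gamma u^j)$, so we treat these separately. Fix $y$ and let
$Y=p_1^yX=p_1^yp_0^xX$. Then $\ip{Y}{F_tY}\to0$, and we must show that $Y=0$.

{\em Case 1: $X\in\calK$.} By temperedness, $X$ defines a positive functional on
the reduced $C^*$-algebra of $\Gamma_0\times\Gamma_0$. Extend it to a positive
functional on all bounded operators on $\ell^2(\Gamma_0\times\Gamma_0)$, and
pass to its GNS representation. This changes neither the hypotheses nor $\|Y\|$.
Let $e=e_0+z_1e_0z_1$, which is a projection. By~(\ref{coset}),
$\|(e\otimes e)Q_{t,\eps}\|\le4\tau(Q_{t,\eps})^{1/2}$. Since
$p-Q_{t,\eps}\le F_t/\eps$,
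\begin{equation}\label{small}
\|(e\otimes e)Y\|\le4\tau(Q_{t,\eps})^{1/2}\|Y\|+\bigl(\ip{Y}{F_tY}/\eps\bigr)^{1/2}.
\end{equation}
Claim~\ref{nokernel} now gives $(e\otimes e)Y=0$.

The range of $1-e$ is spanned by the words that begin with $z_s$ or $z_1z_s$ for
some $s\ge2$. So $(1-e)g(1-e)=0$ for all
$g\in\langle z_0,z_1\rangle\setminus\{1,z_1\}$. The vector $(1\otimes e)Y$ lies
in the range of $P_1^yP_0^x\otimes1$ and is annihilated by $e\otimes1$. By ($*$)
in the first factor, it is zero. Then ($*$) in the second factor gives $Y=0$.

{\em Case 2: $X\in\ell^2(\Gamma u^j)$.} Decompose $Y$ over the double cosets
$\Gamma_1g\Gamma_1$, each of which is preserved by $F_t$. If
$\Gamma_1\cap g\Gamma_1g^{-1}$ is trivial, then the double coset carries the
regular representation of $\Gamma_1\times\Gamma_1$. There, $Q_{t,\eps}$ maps
each basis vector to a vector of norm $\tau(Q_{t,\eps})^{1/2}$. Each coordinate
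of $Y$ on this double coset is thus bounded by the right side of~(\ref{small}),
and is zero.

Otherwise, write $g=\gamma u^j$ with $\gamma\in\Gamma$, so that
$\Gamma_1\cap\gamma\Gamma_{1-j}\gamma^{-1}$ is nontrivial. A free factor meets
its conjugate by any outside element trivially, so
$\gamma\in\Gamma_{\min(1,1-j)}$. Hence $Y$ is supported on the single coset
$\Gamma_1u^j$ if $j\le0$, and on $\Gamma_{1-j}u^j=u^j\Gamma_1$ if $j>0$. Now
($*$), for the left or the right action respectively, gives $Y=0$.
\end{proof}

\begin{proofof}{Lemma~\ref{persist}}
We show that for every $\delta>0$ there is an $m$ such that, for all large $k$,
with probability at least $1-2\delta$,
\begin{equation}\label{block}
\sum_{j=1}^m0.95^{-j}f_{1+j}(X)\ge20f_1(X)\qquad\text{for all }X\in\calV_+\cup\calV_- .
\end{equation}
Suppose not. Apply Lemma~\ref{limit} to the events that~(\ref{block}) fails and
the conclusion of Claim~\ref{second} holds. For $U_m$, take a violating $X$ with
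$f_1(X)=1$. Since $f_{j+1}(X)=2\sum_yf_j(A_yX)$, one of the two matrices
$X_m=A_yX\in\calV_y$ satisfies
\[
\|X_m\|_2\le1,\qquad f_1(X_m)\ge c_0/4,\qquad f_j(X_m)\le10\cdot0.95^j\quad(1\le j\le m).
\]
The sequence $\sqrt{k_m}X_m$ defines a vector $X_\infty\in\calH$, fixed by
$p_0^+$ or $p_0^-$, with $\ip{X_\infty}{F_jX_\infty}\to0$ and
$2\|pX_\infty\|^2\ge c_0/4$. This contradicts Claim~\ref{novector}.

Now assume~(\ref{block}), and fix $X\in\calV_+\cup\calV_-$.
Summing~(\ref{block}) over the matrices $A_wX$ with $|w|=t-1$ gives
$\sum_{j=1}^m0.95^{-j}f_{t+j}\ge20f_t$ for all $t\ge1$. As
$\sum_{j\ge1}(0.9/0.95)^j=18$, some $1\le j\le m$ has $f_{t+j}\ge0.9^jf_t$.
Iterate this, and use the trivial bound $f_{t+1}\le2f_t$ at the intermediate
times. We get $f_t\ge0.45^m\,0.9^tf_1$ for all $t\ge1$. For large $k$ we have
$0.45^m\ge1/k$, and $\delta$ was arbitrary. So $f_t\ge k^{-1}0.9^tf_1$ for all
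$X$ and $t$, with high probability.

Finally, as in~(\ref{f12}), $f_1(X)=\|X\|_2^2+\tr XhXh$, now with
$h=(Z_0Z_1+Z_1Z_0)/2$. The eigenvalues of this $h$ are the $\cos2\theta_i$. By
Claim~\ref{generic},
$f_1(X)\ge\min_i\sin^2(2\theta_i)\,\|X\|_2^2\ge k^{-C}\|X\|_2^2$.
\end{proofof}

\section{Proof of efficient reconstruction and learning}\label{learn-proof}

\begin{proofof}{Claim~\ref{generic}}
We use the Carbery--Wright inequality~\cite{cw}: a nonzero polynomial $P$ of
degree at most $8$ in a log-concave random vector satisfies
$|P|\le\eps(\bE P^2)^{1/2}$ with probability $O(\eps^{1/8})$.

The unordered numbers $y_i=\cos^2\theta_i$ have density proportional to
$\prod_{i<j}(y_i-y_j)^2$ on $[0,1]^d$~\cite{collins}. They form a determinantal
process whose kernel, the Legendre kernel, is at most $d^2$ on the diagonal. So
the $j$-point correlation function is at most $d^{2j}$. The assertions about
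$r_i=y_i/(1-y_i)$ follow from lower bounds on the absolute values of $y_i$,
$1-y_i$ and
\[
y_iy_j(1-y_{i'})(1-y_{j'})-y_{i'}y_{j'}(1-y_i)(1-y_j),\qquad\{i,j\}\ne\{i',j'\}.
\]
Up to relabeling, these are finitely many nonzero polynomials in at most four
variables. The inequality, for the uniform measure, and a union bound give what
we need.

Multiplying $U$ on the left by a Haar unitary commuting with $Z$ preserves its
distribution, so we may take $V_+$ to be Haar distributed. Then $a$ and $b$ are
the normalizations of $g$ and $\tilde b=\|g\|^2g'-(g^*g')g$, where the real and
imaginary parts of $g,g'$ are independent standard Gaussian vectors. For
$d\ge3$, the expression $\im(\bar g_i\tilde b_i\overline{\tilde b_j}g_j)$ is a
nonzero polynomial of degree $8$ with integer coefficients, so its second moment
is at least $1$. The normalizing factors are at most $k^C$ with high
probability, and a union bound finishes the proof.
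\end{proofof}

We also need an expansion property, like the one Hastings~\cite{hastings} proved
for independent unitaries.

\begin{claim}\label{mixing}
Let $\Phi=A_++A_-$. With high probability,
$\|\Phi^3X\|_2^2\le\frac{179}{180}\|X\|_2^2$ for all traceless $X$.
\end{claim}

\begin{proof}
The element $\xi=\sum_{s=1}^3z_s\otimes z_s$ has $\|\xi\|=2\sqrt2$, the norm of
the adjacency operator of the $3$-regular tree. On $\ell^2(G\setminus\{1\})$ it
acts by conjugations. The stabilizers are cyclic, hence amenable, so its norm
there is also at most $2\sqrt2$. By Lemma~\ref{limit}, with high probability
$\ip{X}{\xi_UX}\le2.9$ for all traceless unit vectors $X$.

Let $\Pi_s$ be the projection $(1+\Ad Z_s)/2$, so that
$\Phi^3=\Ad(U^3)\Pi_3\Pi_2\Pi_1$. Suppose that $\|X\|_2=1$ and
$\|\Phi^3X\|_2^2=1-\eta$. The squared lengths of the three projection steps sum
to $\eta$, so $X$ is within $\sqrt{3\eta}$ of the range of each $\Pi_s$. Hence
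$3-18\eta\le2.9$.
\end{proof}

Let $\calG_k$ be the set of $U$ for which the conclusions of
Claims~\ref{generic} and~\ref{mixing} hold, and for which the conclusion of
Theorem~\ref{obs} holds for both $U$ and $U^*$. It has measure $1-o(1)$. Fix
$U\in\calG_k$. After changing $\rho_0$ accordingly, we may assume that $U$ has
the form~(\ref{cs}).

\paragraph{Sampling:}
We estimate all $\mu(w)$ with $|w|\le2L+2$ to within $\eps'=\eps k^{-C}$. Read
windows of length $2L+2$, discarding $C\log(k/\eps')$ symbols before each. By
Claim~\ref{mixing}, given the earlier windows, the next one equals $w$ with
probability $\mu(w)\pm\eps'/2$. By Azuma's inequality,
$O((L+\log\frac1\delta)/\eps'^2)$ windows suffice. We describe the remaining
steps for exact probabilities, and then account for the error.

\paragraph{The four maps:}
This step is the spectral method of~\cite{hkz}. Let
$R_x:\mathbb{R}^{2^L}\to\calV_x$ send the basis vector of a word $v$ to
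$A_{vx}(I/k)$. Up to reversal of words, $kR_x^T$ is the map $O_x$ for the
unitary $U^*$. So $O_x$ and $R_x$ both have rank $d^2$, with nonzero singular
values in $[k^{-C},k^C]$. The matrices indexed by words of length $L$,
\[
H_x=(\mu(vxw))_{w,v}=O_xR_x,\qquad H_{yx}=(\mu(vxyw))_{w,v}=O_yA_yR_x,
\]
are known. Let the columns of $J_x$ be the top $d^2$ left singular vectors of
our estimate of $H_x$. They nearly span the range of $O_x$, so the unknown map
$S_x=J_x^TO_x$ has singular values in $[k^{-C},k^C]$. Identify each $\calV_x$
with the $d\times d$ Hermitian matrices. Writing $\dagger$ for the
pseudoinverse, we compute
\[
B_{yx}=J_y^TH_{yx}(J_x^TH_x)^\dagger=S_y\Ad(U_{yx})S_x^{-1}.
\]

Call a Hermitian matrix $X$, a linear functional $\lambda$, or a linear map
$\Xi$ {\em available} if we have computed $S_+X$, $\lambda S_+^{-1}$, or
$S_+\Xi S_+^{-1}$, respectively. Available objects can be composed, and an
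available functional can be evaluated on an available matrix. The identity
matrix is available, as $k$ times the sum of the columns of $J_+^TH_+$. The
trace is available, as the row vector $(\mu(v+))_v$ times $(J_+^TH_+)^\dagger$.

\paragraph{The angles:}
Let $N=B_{+-}^{-1}B_{++}=S_-\Ad(\cot\Theta)S_+^{-1}$. The product
$B_{-+}^{-1}B_{--}N$ makes $\Ad(\cot^2\Theta)$ available. This map has simple
eigenvalues $r_i^2$ and double eigenvalues $r_ir_j$ for $i<j$. The simple ones
give $\Theta$. Its spectral projections $\Pi_{ij}$, which retain only the
entries $(i,j)$ and $(j,i)$ of a matrix, are available. Hence so is $\Ad(D)$ for
any known real diagonal matrix $D$. Now
\[
B_{++}=S_+\Ad(V_+\cos\Theta)S_+^{-1},\qquad
N^{-1}B_{-+}=S_+\Ad(\tan\Theta\,V_-\sin\Theta)S_+^{-1},
\]
so $\Ad(V_+)$ and $\Ad(V_-)$ are available.

\paragraph{The phases:}
The diagonal entries $X_{ii}=\tr\Pi_{ii}X$ are available functionals. The
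matrices $aa^*=\Ad(V_+)\Pi_{11}I$ and $bb^*=\Ad(V_+)\Pi_{22}I$ are available. So
are the functionals $a^*Xa$ and $b^*Xb$, which are diagonal entries of
$\Ad(V_+)^{-1}X$.

Conjugating both blocks by one diagonal unitary, and multiplying $V_+$ by a
phase, are equivalences that preserve the form~(\ref{cs}). We may therefore
assume that every $a_i$ is positive. The diagonal of $aa^*$ then gives $a$. For
$i<j$ we have $a^*(\Pi_{ij}X)a=2a_ia_j\re X_{ij}$, so all the functionals
$\re X_{ij}$ are available.

Next we find $bb^*$. Let $b'$ be the unimodular multiple of $b$ with $b'_1>0$.
We know every $\re(b'_i\bar b'_j)$, and hence $b'_1$, every $\re b'_j$, and
$|\im b'_2|$. Replacing $U$ by $\bar U$ if necessary, assume that $\im b'_2>0$.
The identity
\[
\re(b'_2\bar b'_j)=\re b'_2\re b'_j+\im b'_2\im b'_j
\]
gives the remaining imaginary parts. Finally,
$b^*(\Pi_{ij}X)b=2\re(\bar b_ib_jX_{ij})$ and $\im(\bar b_ib_j)\ne0$, so
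$\im X_{ij}$ is available too. By Claim~\ref{generic}, every number that we have
divided by, or taken the square root of, has modulus at least $k^{-C}$.

Every entry of $X$ is now an available functional, which means that we know
$S_+^{-1}$. We thus know the maps $\Ad(V_\pm)$ themselves. The Choi matrix of
$\Ad(V)$ is $\mathrm{vec}(V)\mathrm{vec}(V)^*$, so its top eigenvector gives $V$
up to a phase. The phases of $V_\pm$ do not affect the equivalence class of $U$.
We round both estimates to the nearest unitaries and output~(\ref{cs}).

\paragraph{Stability:}
With $J_\pm$ held fixed, the computation has a bounded number of rounds. Each
round applies polynomially many operations of the following kinds to the results
of earlier rounds:
\begin{enumerate}
\item sums, and products of boundedly many factors, of matrices of norm at most
$k^C$;
\item inverses, pseudoinverses and polar factors of full-rank matrices with
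singular values in $[k^{-C},k^C]$, and square roots of numbers in this range;
\item eigenvalues and spectral projections of a matrix whose distinct
eigenvalues are $k^{-C}$ apart, and which is diagonalized by a matrix of
condition number at most $k^C$.
\end{enumerate}
Within distance $k^{-C}$ of its exact input, each operation magnifies errors by
at most $k^C$. For the third kind, the Bauer--Fike theorem keeps the perturbed
eigenvalues in separate clusters. We use the mean of each cluster and its total
spectral projection, which is a contour integral of the resolvent. So an error
of $\eps k^{-C}$ in the probabilities, and in the arithmetic, causes an error of
at most $\eps$ in $\hat U$. This proves Theorem~\ref{main}.

\paragraph{Learning the distribution:}
It suffices to find, for a given $\gamma>0$, an efficiently evaluable
distribution $\hat D$ with $\|\hat D-D_n\|_1\le\gamma$. Indeed, put
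$E=(1-\gamma)\hat D+\gamma2^{-n}$. Since $s\ln(s/s')\le(s-s')(1+\ln(s/s'))$ for
$s\ge s'$, we have
\[
KL(D_n\|E)\le3\gamma\bigl(1+\ln(2^n/\gamma)\bigr),
\]
which is less than $\eps$ for some $\gamma=1/\poly(n,\frac1\eps)$.

If $n\le C\log(nk/\gamma)$, then $2^n$ is polynomial in the parameters, and the
empirical distribution serves as $\hat D$. Otherwise, by Claim~\ref{mixing}, the
final windows of the samples give accurate enough estimates of $\mu$ to recover
$U$, up to equivalence, to within $\gamma/(nk^C)$. Replace $U$ and $\rho_0$ by
the corresponding equivalent pair. The first $L+1$ symbols of the samples
estimate $O_xA_x\rho_0$. We can compute $O_x$ approximately from $\hat U$, so by
Theorem~\ref{obs} we can estimate $A_x\rho_0$.

The density matrix $\rho'=U^*(A_+\rho_0+A_-\rho_0)U$ produces the same process
as $\rho_0$. Let $\hat\rho$ be the density matrix nearest to our estimate of
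$\rho'$, and let $\hat D$ be the output distribution of $(\hat U,\hat\rho)$. It
is evaluated by $O(n)$ matrix multiplications. Quantum channels do not increase
the trace norm, so
\[
\|\hat D-D_n\|_1\le\|\hat\rho-\rho'\|_1+2n\|\hat U-U\|\le\gamma .
\]
This proves Theorem~\ref{kl}.

\end{document}
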